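# Population protocols for parity and all Presburger predicates with $O(\log n)$ states and $O(\log n)$ expected stabilization time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a population protocol, $n$ anonymous agents interact in uniformly random ordered pairs and have to stabilize on a common answer. With constantly many states they compute exactly the Presburger predicates. These are the Boolean combinations of thresholds, such as majority, and congruences, such as parity.

Bilke, Cooper, Elsässer and Radzik computed exact majority with $O(\log^2 n)$ states in $O(\log^2 n)$ parallel time, and Doty et al. reduced both bounds to $O(\log n)$. Congruences have been harder. The best bounds known to us for stable parity with polylogarithmically many states are $O(\log^3 n)$ states and $O(\log^3 n)$ time, due to Gąsieniec et al.

We show that every fixed Presburger predicate has a leaderless, always-correct protocol with $O(\log n)$ states which stabilizes in $O(\log n)$ expected time, and in $O(\log^2 n)$ time with high probability. The protocol is nonuniform: it uses an estimate $N$ with $n\le N\le 3n/2$. The expected time is optimal whenever the predicate is not constant on inputs of size $n$.

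The main step is exact division by a constant in logarithmic time. The agents encode a number in the argument of a complex sum and square this sum repeatedly, in constant time per squaring. Imperfect synchronization changes the modulus of the sum but has almost no effect on its argument.

## 1 Introduction

A *population protocol* [4] consists of a set of states, a deterministic transition function on ordered pairs of states, and an output function. In each step a scheduler picks an ordered pair of distinct agents, the *initiator* and the *responder*, uniformly at random, and the pair applies the transition function. *Time* is the number of steps divided by $n/2$.

The initial state of an agent is determined by its input symbol, which comes from a fixed finite alphabet. The task is to evaluate a predicate of the symbol counts. A configuration is *stable* if all agents output the correct value in it and in every configuration reachable from it. The *stabilization time* is the time to reach such a configuration. This is more demanding than *convergence*, which only asks that the outputs do not in fact change again.

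Constant-state protocols compute exactly the *Presburger predicates* [4, 7]. These are the Boolean combinations of *atoms*
$$\sum_v a_v\ge c\qquad\text{and}\qquad \sum_v a_v\equiv c \pmod m ,$$
where the integer $a_v$ depends only on the input symbol of agent $v$. We ask how fast this whole class can be computed when the number of states grows slowly with $n$.

### 1.1 Previous work

Leaderless constant-state protocols need linear time to stabilize on majority or parity [8]. Angluin, Aspnes and Eisenstat [5] computed all Presburger predicates in polylogarithmic time, given a leader and allowing a small probability of error. They introduced the alternation of *cancelling* and *doubling*. Kosowski and Uznański [17] obtained polylogarithmic convergence without a leader.

Polylogarithmic-time stable majority began with Alistarh, Gelashvili and Vojnović [3], and Alistarh et al. [1] reduced the number of states to $O(\log^2 n)$. Bilke et al. [11], our starting point, synchronized cancelling and doubling by letting agents count their own interactions. This gave $O(\log^2 n)$ time and states. Alistarh, Aspnes and Gelashvili [2] needed only $O(\log n)$ states, and proved that $\Omega(\log n)$ are necessary for fast majority protocols that are monotone and output dominant. Doty et al. [12] reached $O(\log n)$ time and states, using a clock whose hours last constant time. Leader election also has a protocol with $O(\log n)$ expected time [9].

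Doty et al. [12] asked whether parity can be decided stably in polylogarithmic time, and with optimal time and states. Gąsieniec et al. [14] gave stable protocols for congruences with $O(\log^3 n)$ time and states. They make $\Theta(\log n)$ majority computations in sequence, and note that a faster majority subroutine would give $O(\log^2 n)$ time. Stable simulation of word-RAM computations is studied in [15]. With polynomially many states, the population can be counted exactly in $O(\log n)$ time [10]. We know of no earlier parity protocol with polylogarithmically many states and $o(\log^2 n)$ time.

### 1.2 Our contributions

For every Presburger predicate we give a protocol with $O(\log n)$ states and $O(\log n)$ expected stabilization time (Theorem 3). Its transition function depends on an estimate $N$ with $n\le N\le 3n/2$.

The time bound is optimal, for any number of states, if the predicate is not constant on inputs of size $n$. To see this, take two inputs which differ in one agent and have different answers. Some symbol is held by $\Omega(n)$ agents in both, and its initial output is wrong in one of them. All these agents must interact, which takes $\Omega(\log n)$ expected time.

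We do not claim that parity needs $\Omega(\log n)$ states. Our high-probability time bound is $O(\log^2 n)$, and the constants are large. The protocols of [14] need only a constant-factor estimate of $\log n$ and eventually stop changing states, and ours has neither property. Unlike [11], we use the distinction between initiator and responder.

For a congruence, the agents find the quotient of $\sum_v a_v$ by $m$ and then verify it by an exact zero test. The quotient has $\Theta(\log n)$ bits, so only constant time per bit is available. We find it in three steps.

1. Exact doubling followed by random rounding replaces a residue of size $N^\alpha$ by one of size $N^{0.6\alpha}$. Constantly many repetitions leave a residue $R$ with $|R|\le N^\beta$, for a small constant $\beta$.
2. Agents holding values in $\{0,\pm1,\pm\mathrm i\}$ represent a complex number whose argument is essentially proportional to $R$. They square it $\Theta(\log n)$ times. Most agents that are early or late contribute only real factors to the drift of the sum, so they do not bias its argument.
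3. A leader observes the argument after every $\Theta(\log\log n)$ squarings and reconstructs the number of completed turns. This number is the quotient of $R$ by $m$, rounded up or down.

As far as we know, this method of division is new. Several components are borrowed. From [11] we take stages timed by interaction counters, coins tossed against another group of agents, and the pattern of trying, testing and restarting with a slow back-up. Doubling dyadic tokens in constant time per level is due to [12]. We give a self-contained analysis with a different clock, because we must run it repeatedly from an asynchronous start. That clock spreads the maximum of geometric variables, a device used for leader election in [1]. Rule (P3) below adapts approximate majority [6], and our meters use integer averaging as in [3]. Recovering a number from approximate phases at geometrically spaced frequencies is the classical part of Kitaev's phase estimation [16].

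The proofs are in the Appendix.

## 2 Stages, roles and elementary operations

Fix the predicate and let $L=\lceil\log_2 N\rceil$. We assume that $N$ is large, since otherwise the back-up protocol of Section 5 suffices. *W.h.p.* means with probability $1-O(n^{-10})$, conditional on the preceding computation.

The state of an agent has a part of constant size and one field with $O(L)$ values. The first part holds the input symbol, the role, the stage, some flags, and some bounded integers called *registers*. The use of the larger field depends on the role. The roles are *timer*, *watchdog*, *clock*, *worker*, *real meter*, *imaginary meter*, *candidate*, and one *keeper* role for each threshold atom.

**Stages.** The program has constantly many stages. A set-up stage is followed by a cyclically repeated sequence, the *attempt*, and then by a linear sequence, the *final run*. The rules of a stage apply only when both interacting agents are in it. The input and output of a stage are the values that agents hold when they individually enter and leave it.

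An agent moves to the next stage when it meets an agent in that stage. A timer also moves on when it has had $CL$ interactions in its current stage. Section 5 adds the rules for the final run. The constant $C$ is chosen after all other constants.

**Coins.** In each stage at most one role tosses coins. Its members use their meetings with other roles, and a toss is heads if the agent is the initiator. The coins are independent of each other and of the sequence of unordered pairs. Fixed rational probabilities are obtained by rejection sampling.

**Set-up.** Two agents that are both in their first interaction become a timer and a watchdog. Any other agent becomes undecided at its first interaction. An undecided agent tosses constantly many coins against timers and selects one of the remaining roles. Each has positive probability, and the clock role has probability at most $1/(200D)$. Here $D\ge1$ is a constant such that an epidemic reaches everybody within $D\ln n$ time w.h.p. An agent leaving the set-up without a role becomes a timer. Note that the first interaction always creates a timer and a watchdog.

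**Lemma 1.** *There is a constant $\gamma>0$ such that the following hold for all large $C$.*

*(a) W.h.p. each role gets at least $\gamma n$ agents, and the number $\nu$ of clocks is at most $n/(100D)$.*

*(b) Suppose that all agents are in the same stage when the first one enters the next. W.h.p. all enter it within $D\ln n$ time, and its first timer expires after between $CL/2$ and $3CL$ time.*

Thus any operation taking $O(\log n)$ time fits into one stage, and we may analyse it as if the stage never ended. Examples are a broadcast, an epidemic within one role, and tossing $O(L)$ coins. A leader that has to sample the population first lets $\Theta(L)$ of its own interactions pass, so that w.h.p. everybody has entered the stage.

Put $\delta=\gamma/100$. For a register $X$, write $\Sigma X=\sum_vX_v$ and $\|X\|=\sum_v|X_v|$. We use four operations.

* **Cancel.** If two agents have entries of $X$ with opposite signs, both entries move one step towards $0$.
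* **Load.** An agent with $X_v\ne0$ that meets an empty agent of a specified role hands it one signed unit.
* **Expand.** Workers hold signed *piles*. A pile of size $k\ge2$ that meets an empty worker splits into piles of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. The initial sizes are powers of two or one of two numbers fixed by $N$, so only $O(L)$ sizes occur.
* **Density test $(p,p')$.** For constants $p<p'$, fix a rational $x/y\in(p,p')$. A leader adds $y-x$ to a counter when its partner belongs to a given set, and subtracts $x$ otherwise. It answers *high* or *low* when the counter crosses $C'L$ or $-C'L$, for a large constant $C'$.

**Lemma 2.** *For any constant $\eta>0$, the following hold w.h.p. after $O(\log n)$ time.*

*(a) Cancel achieves $\|X\|=|\Sigma X|$ or $\|X\|<\eta n$.*

*(b) Load finishes if the role has to receive at most $\gamma n/2$ units in total.*

*(c) Expand leaves only piles of size one, or occupies more than $\gamma n/2$ workers.*

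*(d) The test answers low for a set of at most $pn$ agents, and high for a set of at least $p'n$.*

**Witnesses.** For each atom we construct a *trial* with constantly many stages. It proposes a *witness*, runs a *check* on it, and may apply further tests. Agents report failed tests by raising an *alarm*. The witness includes an *announcement* of constant size, which is broadcast to all agents and states the truth value of the atom. Some witnesses are called *good*. We need three properties, each assuming exactly one leader.

* **(W1)** Under any schedule, if all agents go through all stages of the check with the same announcement and raise no alarm, then the announced truth value is correct.
* **(W2)** On a good witness, the check raises no alarm w.h.p.
* **(W3)** With probability $\Omega(1)$ the trial raises no alarm. W.h.p. it either raises an alarm or produces a good witness.

## 3 Doubling and thresholds in $O(\log n)$ time with $O(\log n)$ states

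### 3.1 A clock with short hours

Let $H=h\ln2$, where $h$ is a large integer constant, and let $K=\lfloor L/(10h)\rfloor$. By counting consecutive heads, each clock draws an *hour* in $\{0,\dots,K\}$ with
$$\Pr(\text{hour}\ge j)=p_j:=2^{-\lceil L/5\rceil-hj}\qquad(1\le j\le K).$$
It then lowers its hour to at most a common *cap* $J\le K$. In a later stage, the *run*, two clocks that meet both take the larger of their hours.

Within a run we use *clock time*, whose unit is $n/\nu=\Theta(1)$ units of ordinary time. Let $t_0$ be the moment $D\ln n$ ordinary time after the first agent enters the run. Let $x_j(t)$ be the fraction of clocks with hour at least $j$. Put $\sigma(t)=1/(1+e^{-t})$ and $\zeta=n^{-1/20}$.

**Lemma 3.** *W.h.p. there is $t_1\in[t_0+0.1\ln n,\ t_0+\ln n]$, determined at time $t_0$, such that with $t_j=t_1+(j-1)H$,*
$$|x_j(t)-\sigma(t-t_j)|\le\zeta\qquad(1\le j\le J,\ t\ge t_0).$$
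*Moreover, at most $n^{0.9}$ interactions of the run before $t_0$ involve a clock with positive hour.*

### 3.2 Exact doubling

A *round with cap $J$* on a register $X$ has three stages. In the first, the agents cancel $X$ and the clocks draw their hours. In the second, $X$ is loaded into workers as unripe *tokens* of level $0$, and the clocks apply the cap. A token of level $\ell$ has weight $\pm2^{-\ell}$. The third stage is a run with the following rules.

* **(D1)** A token of level $\ell$ becomes *ripe* when it meets a clock with hour greater than $\ell$.
* **(D2)** A ripe token of level $\ell$ and an empty worker become two unripe tokens of level $\ell+1$, with the sign of the original.
* **(D3)** Two tokens of equal level and opposite signs both disappear.

**Lemma 4.** *Let $S=\Sigma X$ at the start of a round, and let $\eta>0$ be constant. If $H$ is large enough in terms of $\gamma$, the following hold w.h.p. at the end.*

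*(a) If $2^J|S|\le\delta n/16$, then $X$ is zero and all tokens have level $J$. If also $2^J|S|\ge\eta n$, all tokens have the sign of $S$.*

*(b) If $\delta n/64<2^j|S|\le\delta n/32$ for some $0\le j\le J$, then $\Omega(n)$ tokens have levels in $[j-g,j+g]$, where $g$ is a constant.*

A round is *closed* if $J$ is fixed by the program and agents leave it as follows. An agent raises an alarm if $X_v\neq 0$ or if it holds a token of level other than $J$. It then sets $X_v$ to the sign of its token, or to $0$ if it has none, and drops the token. In an *open* round the tokens stay in place. For a fixed $1\le E=O(L)$, *multiplying by $2^E$* means performing $O(1)$ closed rounds whose caps sum to $E$.

**Lemma 5.** *Consider any schedule in which all agents go through all stages of a round without an alarm. A closed round multiplies $\Sigma X$ by exactly $2^J$ and leaves entries in $\{0,\pm1\}$. After an open round, the remaining entries and the token weights sum to the original $\Sigma X$.*

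### 3.3 Witnesses for thresholds

For the atom $\sum_v a_v\ge c$, initialize $X_v=2a_v$ and let the leader add $1-2c$. Then $S=\Sigma X$ is odd, and the atom holds exactly when $S>0$. Let $M\ge1$ bound the initial $|X_v|$, and fix $\eta=\delta/(256M)$.

A witness is a triple $(s,k,J)$ with $s=\pm1$, $0\le k\le L/K=O(1)$ and $0\le J\le K$. Put $E=kK+J$. The announcement consists of $s$, $k$, and whether $E=0$. The keepers of the atom store $J$. The witness is *good* if
$$s2^ES\ge\eta n,\qquad\text{and either } E=0 \text{ or } 2^E|S|\le\delta n/16 .$$

**Proposal.** The leader chooses $s$ and $k$ uniformly and broadcasts them. The agents perform $k$ closed rounds and one open round, all with cap $K$. Stages reserved for further closed rounds are idle. With probability $1/2$ the leader takes $J=0$. Otherwise it samples a worker and adds a uniform integer from $[-g,g]$ to the level of its token. It takes the result as $J$, or $J=0$ if this gives no value in range. It passes $J$ to the keepers and completes the announcement.

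**Check.** The agents discard all tokens and reinitialize $X$. They perform $k$ closed rounds with cap $K$ and one open round with cap $J$, which the clocks apply on meeting keepers. An agent raises an alarm if it is left with an entry or a token of sign $-s$.

**Further tests.** Call an agent *occupied* if it has a token or a nonzero entry after the check. The leader raises an alarm unless the density test $(\eta,2\eta)$ for occupied agents answers high. If $E>0$, it also requires the test $(\delta/32,\delta/16)$ to answer low. In that case an alarm is also raised by any agent with a nonzero entry, and by any token that meets a keeper whose number differs from its level.

**Theorem 1.** *For every threshold atom, this trial uses $O(1)$ stages and $O(\log n)$ states, and satisfies (W1)–(W3).*

## 4 Congruences in $O(\log n)$ time with $O(\log n)$ states

Consider the atom $\sum_va_v\equiv c\pmod m$. We may assume $m\ge2$ and $0\le a_v<m$. A register $Y$ accumulates the quotient, and the *residue* is
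$$R=\sum_v(a_v-mY_v).$$
A witness consists of $Y$ and an announced integer $r$ with $|r|<m$. It states that the atom holds exactly when $r\equiv c \pmod m$. It is *good* if $R=r$.

The **check** sets $X_v=a_v-mY_v$, lets the leader subtract $r$, and multiplies by $2^{L+1}$. There are no further tests. The rest of this section describes the proposal.

### 4.1 Reducing the residue

First each agent sets $Y_v=1$ with probability $a_v/m$, and $Y_v=0$ otherwise. The roles take turns to do this. Put $\alpha=0.6$ and repeat the following until $\alpha\le\beta$, where $\beta\le1/10$ is a small positive constant fixed later.

> Set $X_v=a_v-mY_v$ and multiply by $2^E$, with $E=\lfloor(1-1.1\alpha)L\rfloor$. Each worker adds $X_v$ to $Y_v$ with probability $2^{-E}/m$. Replace $\alpha$ by $0.6\alpha$.

There are $O(1)$ repetitions, so $Y$ stays bounded.

**Lemma 6.** *W.h.p. this procedure raises no alarm and ends with $|R|\le N^\beta$.*

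### 4.2 Squaring the phase

Define
$$w=\lfloor\tfrac14\log_2L\rfloor,\qquad B=2^w,\qquad Q=\lceil2\beta L/w\rceil,\qquad F=Qw .$$
Choose the integer $E$ with $\delta N/4\le 2^{E+F}m/(2\pi)<\delta N/2$, and put $U=\lfloor2^{E+F}m/(2\pi)\rfloor$.

The agents set $X_v=a_v-mY_v$, multiply by $2^E$, and cancel. Since $2^E|R|=O(N^{1-\beta})$, w.h.p. this gives $\Sigma X=2^ER$ and $\|X\|\le\delta n$. The leader puts a pile of size $U$ on a worker. The pile is expanded and moved to a second register. Both registers are then loaded into the clocks, the units of $X$ as values $\pm\mathrm i$ and the others as values $1$. The remaining clocks have value $0$.

The values now sum to $U+\mathrm i\,2^ER$. Let $\theta=\arctan(2^ER/U)$ be the argument of this sum. We have $2^ER/U=2^{-F}(2\pi R/m)(1+O(1/n))$ and $2^F\ge N^{2\beta}$. As $\arctan x=x+O(x^3)$,
$$|\theta|=O(N^{-\beta}),\qquad \frac{2^F\theta}{2\pi}=\frac Rm+O(N^{-\beta}). \tag{1}$$

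All squarings take place in a single run, whose hours are grouped into consecutive *steps*. Step $0$ is hour $0$. Then come $Q$ *blocks*, followed by a last step of one hour. Each block begins with $w$ *squaring steps* of one hour each. It ends with three *rest steps* of $Aw$ hours each, called *sample*, *wait* and *read*. Here $A$ is a large integer constant. The cap is $J=(1+3A)F+1$, which is at most $K$ for small $\beta$.

A clock is *raw* when it enters, or starts in, a squaring step. Clocks in other steps are not raw. Values change by the following rules.

* **(P1)** A clock that changes step keeps its value if it was not raw and advances by exactly one step. Otherwise its value becomes $0$.
* **(P2)** Two raw clocks in the same step both take the product of their values and become *cooked*.
* **(P3)** When two cooked clocks in the same squaring step meet, opposite values both become $0$. If exactly one value is $0$, it is replaced by the other.

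Let $\tau_k=t_j$, where $j$ is the first hour of step $k\ge1$. Let $z_k(t)$ be the sum of the values of the non-raw clocks in step $k$, divided by $\nu$. Let $\theta_k$ be $\theta$ doubled once for each squaring step among $1,\dots,k$.

**Lemma 7.** *Let $c_0=\min\{\delta/10,10^{-4}\}$. If $H$ is large enough in terms of $\gamma$, and $\beta$ is small enough in terms of $H$ and $A$, then w.h.p. every step $k$ except the last satisfies the following.*

*(a) Throughout $[t_0,t_J]$, the point $z_k(t)$ is within $n^{-1/40}$ of the ray $\{xe^{\mathrm i\theta_k}:x\ge0\}$.*

*(b) Throughout $[\tau_{k+1}-1,\tau_{k+1}]$, we have $|z_k(t)|\ge c_0$.*

### 4.3 Reading the quotient

During this run the meters, the workers and the leader observe the clocks without affecting them.

A meter holds a multiple of $1/L$ in $[-1,1]$. On meeting a clock in a sample step, it copies the real or imaginary part of the clock's value, according to its role. Two meters of the same role average their numbers, one rounding up and the other down. A worker without a pile copies the block number of every clock it meets.

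The leader starts with $\phi_0=0$. For $b=1,2,\dots$ it does the following, remembering only the parity of $b$.

1. It waits for a clock in the read step of a block whose number has this parity.
2. It reads the next real meter it meets, and then the next imaginary meter. It rounds the readings to multiples $x,y$ of $L^{-1/3}$.
3. It lets $\phi_b\in[-\frac12,\frac12]$ be the multiple of $1/(16B)$ nearest to $\arg(x+\mathrm iy)/(2\pi)$, with $\arg 0=0$. It lets $d_b$ be the integer nearest to $B\phi_{b-1}-\phi_b$. Thus $|d_b|<B$.
4. For each position $l<w$ at which $|d_b|$ has a binary one, it waits for a worker without a pile. If that worker holds a block number $b'\in\{1,\dots,Q\}$, it receives a pile of size $2^lB^{Q-b'}$ with the sign of $d_b$.

The leader needs $O(B^2L^{1/3}w)=O(L)$ states for this.

**Lemma 8.** *If $A$ is large enough, then with probability $1-o(1)$ the piles have total size $o(n)$ and their signed sum $q$ satisfies $|q-R/m|<1$.*

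After the run the piles are expanded, and those of size one are added to $Y$. When Lemma 8 applies, the new residue $R-mq$ lies strictly between $-m$ and $m$. The leader guesses it uniformly and announces the guess as $r$.

**Theorem 2.** *For every congruence atom, this trial uses $O(1)$ stages and $O(\log n)$ states, and satisfies (W1)–(W3).*

## 5 All Presburger predicates in $O(\log n)$ expected time with $O(\log n)$ states

An attempt consists of the following operations.

1. Erase the data of the previous attempt. Each candidate becomes a leader with probability $2^{-L}$.
2. Each leader puts a pile of size $\lfloor\delta N\rfloor$ on an empty worker, and the piles are expanded. A leader raises an alarm unless the density test $(1.5\delta,1.9\delta)$ for workers with piles answers low. The piles are then erased.
3. Run the trials of all atoms one after another, keeping the witnesses.
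4. Broadcast any alarm raised in this attempt.
5. Pass through an idle stage. A leader that enters it without knowing of an alarm immediately starts the final run.

An attempt alone cannot certify the answer, because an agent could sleep through a whole cycle and return with an old token. The **final run** therefore repeats all checks once, in stages that are never reused, and ends in a permanent stage *done*. Leader flags and witnesses are frozen on entry, and each check starts from freshly initialized data.

An agent outside the final run enters its first stage on meeting any agent inside it. An agent inside advances by one stage on meeting any agent further ahead, or when its own timer expires. Hence no agent skips a stage of the final run.

A *fail* flag spreads in every interaction and is never cleared. It is set in three cases.

* An alarm is raised in the final run.
* Two agents in the final run, possibly done, meet and are both leaders or have different announcements.
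* A watchdog that is not done is the initiator in $5L$ consecutive interactions of its own.

A constant-state **back-up** protocol from [4] runs in parallel from the start. An agent that is done and has no fail flag evaluates the predicate from its announcements. Every other agent gives the output of the back-up. The fail flag affects nothing but the output.

**Theorem 3.** *For every Presburger predicate and every $N\ge2$, there is a leaderless population protocol with $O(\log N)$ states with the following property. On every input of size $n$ with $n\le N\le3n/2$, it stabilizes on the correct value with probability $1$. The stabilization time is $O(\log n)$ in expectation, and $O(\log^2n)$ with probability $1-O(n^{-3})$. The constants depend only on the predicate.*

## References

[1] D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, R. L. Rivest. Time-space trade-offs in population protocols. SODA 2017.

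[2] D. Alistarh, J. Aspnes, R. Gelashvili. Space-optimal majority in population protocols. SODA 2018.

[3] D. Alistarh, R. Gelashvili, M. Vojnović. Fast and exact majority in population protocols. PODC 2015.

[4] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing* 18, 2006.

[5] D. Angluin, J. Aspnes, D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing* 21, 2008.

[6] D. Angluin, J. Aspnes, D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing* 21, 2008.

[7] D. Angluin, J. Aspnes, D. Eisenstat, E. Ruppert. The computational power of population protocols. *Distributed Computing* 20, 2007.

[8] A. Belleville, D. Doty, D. Soloveichik. Hardness of computing and approximating predicates and functions with leaderless population protocols. ICALP 2017.

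[9] P. Berenbrink, G. Giakkoupis, P. Kling. Optimal time and space leader election in population protocols. STOC 2020.

[10] P. Berenbrink, D. Kaaser, T. Radzik. On counting the population size. PODC 2019.

[11] A. Bilke, C. Cooper, R. Elsässer, T. Radzik. Population protocols for leader election and exact majority with $O(\log^2 n)$ states and $O(\log^2 n)$ convergence time. arXiv:1705.01146.

[12] D. Doty, M. Eftekhari, L. Gąsieniec, E. Severson, G. Stachowiak, P. Uznański. A time and space optimal stable population protocol solving exact majority. FOCS 2021. arXiv:2106.10201.

[13] K. Dzhaparidze, J. H. van Zanten. On Bernstein-type inequalities for martingales. *Stochastic Processes and their Applications* 93, 2001.

[14] L. Gąsieniec, T. Grodzicki, T. Jurdziński, J. Kowalski, G. Stachowiak. Efficient stable population protocols for parity and beyond. arXiv:2512.20163.

[15] L. Gąsieniec, T. Grodzicki, G. Stachowiak. Efficient stable word-RAM simulation by population protocols. arXiv:2611.06178.

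[16] A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

[17] A. Kosowski, P. Uznański. Population protocols are fast. arXiv:1802.06872.

## Appendix

### A.1 Probabilistic tools

We let every unordered pair meet at the times of an independent Poisson process of rate $1/n$, with a fair coin choosing the initiator. This generates the same sequence of interactions as the discrete scheduler. Bounds on expected time transfer by optional stopping, and tail bounds by Poisson concentration. In clock time each pair meets at rate $1/\nu\ge 1/n$.

The *drift* $\dot f$ of a quantity $f$ is its conditional expected rate of change. We use four standard facts.

**(T1)** An epidemic started by one agent reaches everybody within $D\ln n$ time w.h.p. [5].

**(T2)** Let $f\le n^{O(1)}$ be a nonnegative, nonincreasing integer with $\dot f\le-\Omega(f)$ while some condition holds. Within $O(\log n)$ time, w.h.p. either $f=0$ or the condition has failed. This follows from exponential decay of the expectation and Markov's inequality.

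**(T3)** Suppose that $f$ changes by at most $b$ per interaction. Except with probability $\exp(-n^{\Omega(1)})$, all $s<t$ in a given period of length $O(\log n)$ satisfy
$$\Big|f(t)-f(s)-\int_s^t\dot f\Big|\le bn^{0.6}.$$
Indeed, a martingale starting at $0$, with jumps at most $b$ and predictable quadratic variation at most $V$, reaches $x$ with probability at most $\exp(-x^2/(2V+2bx))$ [13]. Here $V=O(b^2n\log n)$.

**(T4)** In (T3), let $b=O(1/n)$ and $\dot f=\lambda f+\chi$, where $\lambda=O(1)$ is real. Suppose that $G(s,t)=\exp\int_s^t\lambda$ is $O(1)$ for all $s<t$. Then
$$f(t)=G(s,t)f(s)+\int_s^tG(t',t)\chi(t')\,dt'+O(n^{-1/3}).$$
To see this, subtract the martingale part from $f$ and solve the resulting linear equation along each path. For real $f$, an upper bound on the drift gives the corresponding upper bound on $f(t)$.

The constants are chosen in the order $D,\gamma,\delta,\eta,H,A,\beta,C$.

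### A.2 Proofs for Section 2

**Proof of Lemma 1.** Each of the first $n/8$ interactions involves two new agents with conditional probability at least $1/2$. So w.h.p. they create at least $n/20$ timers and as many watchdogs. During the next $n/8$ interactions, at least $n/2$ agents are new and at least $n/10$ are not. Each of these interactions creates an undecided agent with probability at least $1/10$, so w.h.p. at least $n/100$ are created. All agents get their roles in $O(\log n)$ time w.h.p. The undecided agents choose independently, and Chernoff bounds give (a).

The first claim in (b) is (T1). For large $C$, w.h.p. every agent has fewer than $CL$ interactions in a given period of length $CL/2$, and more than $CL$ in one of length $2CL$. This gives the other claims, and also the same bounds on the duration of the set-up. $\square$

**Proof of Lemma 2.** For (a), let $\mu\le\mu'$ be the total absolute values of the entries of the two signs. Entries are bounded, so $\dot\mu\le-\Omega(\mu)$ while $\mu'\ge\eta n/2$. Apply (T2).

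For (b), at least $\gamma n/2$ recipients stay empty, so (T2) applies to $\|X\|$.

For (c), consider the sum of $k(k-1)$ over all piles, where $k$ is the size. A split at least halves the contribution of its pile. While at most $\gamma n/2$ workers are occupied, each pile of size at least two splits at rate at least $\gamma/2$. Apply (T2).

In (d), the increments are independent and bounded, and their mean has the required sign and is bounded away from zero. Hoeffding's inequality shows that, for large $C'$, the correct barrier is crossed first and within $O(L)$ increments w.h.p. $\square$

### A.3 Proofs for Section 3

**Proof of Lemma 3.** Let $I_v$ be the set of clocks from which clock $v$ is reached by a time-ordered chain of meetings between clocks in the run before $t_0$. We include $v$ itself. The period before $t_0$ has length at most $(\ln n)/100$ in clock time. The number of clocks reached from a given clock is dominated by a Yule process of rate one, and hence by a geometric variable with mean $n^{0.01}$. By time reversal, the same bound applies to $|I_v|$. So w.h.p. each $I_v$ has at most $n^{0.02}$ members, and each clock belongs to at most $n^{0.02}$ of these sets. Put $W=\sum_v|I_v|\in[\nu,\nu n^{0.02}]$.

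Condition on the history before the draw and on the times and unordered pairs of all later meetings up to $t_0$. This fixes the stage changes and the sets $I_v$, and leaves the draws independent. For $j\le J$, clock $v$ has hour at least $j$ at time $t_0$ exactly when some member of $I_v$ drew at least $j$. Since $\Omega(n^{-0.3})\le p_j\le n^{-0.2}$, the expected number of such clocks is
$$\sum_v\big(1-(1-p_j)^{|I_v|}\big)=(1-O(n^{-0.18}))Wp_j=\Omega(n^{0.7}).$$
One draw changes this number by at most $n^{0.02}$. By the bounded differences inequality, w.h.p. it deviates from its mean by at most $n^{0.6}$, for every $j$.

Define $t_j=t_0+\ln(\nu/(Wp_j))$ for $j\ge1$. These times have spacing $H$, and $t_1$ lies in the stated range. We have $\nu x_j(t_0)=O(n^{0.82})$ and
$$\sigma^{-1}(x_j(t_0))=t_0-t_j+O(n^{-0.1}).$$
Each agent has $O(\log n)$ interactions in the run before $t_0$ w.h.p., which proves the last claim of the lemma.

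After $t_0$, the count $\nu x_j$ increases from $l$ to $l+1$ at rate $l(\nu-l)/\nu$. The time needed to reach any $l\le\nu-\sqrt n$ is a sum of independent exponential variables. Its mean is $\sigma^{-1}(l/\nu)-\sigma^{-1}(x_j(t_0))+O(n^{-1/2})$. Each summand has mean $O(n^{-1/2})$, and the total variance is $O(n^{-1/2})$. By Bernstein's inequality, w.h.p. all these times are within $n^{-0.1}$ of their means. Since $\sigma$ is Lipschitz, and both $\sigma$ and $x_j$ are nondecreasing and at most one, we get $|x_j(t)-\sigma(t-t_j)|=O(n^{-0.1})$ for all $t\ge t_0$. $\square$

**Proof of Lemma 4.** In both parts $|S|\le\delta n/16$. By Lemma 2, w.h.p. the loading finishes and creates at most $\delta n/2$ tokens. Their signed total weight remains $S$ throughout the run.

For $0\le j\le J$, let $\Phi_j$ be the sum of the following contributions of the tokens.

| Level | Unripe | Ripe |
|---|---|---|
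| $\ell<j$ | $4^{j-\ell}$ | $3\cdot4^{j-\ell-1}$ |
| $\ell\ge j$ | $1$ | $2$ |

Let $\Lambda_j$ be the part coming from levels below $j$. The number of tokens is at most $\Phi_j$, and $\Phi_{j+1}\le4\Phi_j$. The quantity $\Lambda_j$ never increases. The potential $\Phi_j$ increases only when a token of level at least $j$ ripens, and then by one. Call such a ripening *$j$-early*.

Put $s_j=t_1+jH-\ln(100/\delta)$. A $j$-early ripening requires a meeting between a worker and a clock with hour above $j$. There are none for $j=J$. For $j<J$, Lemma 3 and (T3) bound their number up to time $s_j$ by
$$n\int_{-\infty}^{s_j}\sigma(t-t_{j+1})\,dt+o(n)\le\frac{\delta n}{100}+o(n)\le\frac{\delta n}{64}. \tag{2}$$

We claim that
$$\Phi_j(s_j)\le\delta n\quad\text{whenever } j\le J \text{ and } 2^j|S|\le\delta n/16. \tag{3}$$
For $j=0$ this follows from (2). Let $j\ge1$ and assume it for $j-1$. Then $\Phi_j\le4\delta n+\delta n/64$ on $[s_{j-1},s_j]$, so at least $\gamma n/2$ workers are empty. On $[t_j,s_j]$ we also have $x_j\ge1/3$. We show that on this interval $\Phi_j$ decreases at rate $\Omega(n)$ whenever $\Phi_j>\delta n/2$.

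An unripe token below level $j$ ripens at rate at least $1/3$ and loses a quarter of its contribution. A ripe one splits at rate at least $\gamma/2$ and loses a third. These events decrease both $\Phi_j$ and $\Lambda_j$ at rate at least $\gamma\Lambda_j/12$. This suffices if $\Lambda_j\ge\delta n/16$.

Suppose instead that $\Lambda_j<\delta n/16$. By (2), at most $\delta n/32$ tokens have level above $j$, and at most $\delta n/64$ tokens of level $j$ are ripe. So the number of tokens of level $j$ is at least
$$\big(\tfrac12-\tfrac1{16}-\tfrac1{16}-\tfrac1{64}\big)\delta n=\tfrac{23}{64}\delta n .$$
By conservation of weight, their signed count has absolute value at most $2^j|S|+\Lambda_j+\delta n/64\le9\delta n/64$. Each sign therefore occurs at least $\delta n/10$ times at level $j$, and (D3) applies at rate at least $\delta^2n/100$.

In both cases the downward jumps of $\Phi_j$ accumulate at rate at least $\kappa n$, where $\kappa>0$ does not depend on $H$. Each jump is at most $2\cdot4^K=O(n^{0.2})$. If $\Phi_j>\delta n/2$ throughout $[t_j,s_j]$, then by (T3) they sum to at least $\kappa n(H-\ln(100/\delta))-o(n)$. For large $H$ this exceeds $5\delta n$, which is impossible. So $\Phi_j\le\delta n/2$ at some point of the interval, and (2) gives (3).

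(a) After $s_J$ we have $\Phi_J\le\delta n$ permanently. Thus $\dot\Lambda_J\le-\gamma\Lambda_J/12$, and by (T2) all tokens reach level $J$. If $2^J|S|\ge\eta n$, then from that moment at least $\eta n$ tokens have the sign of $S$. Another application of (T2) removes the tokens of the other sign.

(b) Measure weights in units of $2^{-j}$, at any time after $s_j$. The total absolute weight exceeds $\delta n/64$. Levels below $j-g$ contribute at most $\frac43 2^{-g}\Lambda_j\le2^{1-g}n$, and levels above $j+g$ at most $2^{-g}n$. Choose $g$ with $3\cdot2^{-g}\le\delta/128$. The remaining levels then contain at least $2^{-g}\delta n/128$ tokens. $\square$

**Proof of Lemma 5.** Every rule of a round acts on two agents in the same stage and preserves the sum of their entries and token weights. So, for each stage, the sum of the amounts taken out equals the sum of the amounts brought in, whenever the individual agents enter and leave. In a closed round without an alarm, each agent finally multiplies its own amount by $2^J$. $\square$

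**Proof of Theorem 1.** The bounds on stages and states follow from the construction.

(W1) By Lemma 5, the final entries and token weights sum to $2^{kK}S\ne0$. None has sign $-s$, so $s$ is the sign of $S$.

(W2) If $E>0$, apply Lemma 4(a) to each round. If $E=0$, then $sS\ge\eta n$. By Lemma 2(a), Cancel removes all entries of sign $-s$, and no later rule creates this sign.

(W3) Suppose that no alarm is raised. If $E>0$, then w.h.p. every token has met a keeper and so has level $J$, and all entries are zero. Hence exactly $s2^ES$ agents are occupied. The two density tests show w.h.p. that the witness is good. If $E=0$, then w.h.p. all clocks applied the cap $0$, so all tokens have level $0$. Then $sS$ is at least the number of occupied agents, which w.h.p. exceeds $\eta n$.

It remains to show that no alarm is raised with probability $\Omega(1)$. The leader guesses the sign correctly with probability $1/2$.

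If $|S|>\delta n/64$, it chooses $k=J=0$ with probability $\Omega(1)$. This witness is good. Each agent ends the check with at most $2M$ units, so at least $\delta n/(128M)=2\eta n$ agents are occupied. All tests pass w.h.p.

Otherwise there is $1\le E^*\le L$ with $\delta n/64<2^{E^*}|S|\le\delta n/32$. Write $E^*=k^*K+j$ with $0\le j<K$. With probability $\Omega(1)$ the leader chooses $k=k^*$. The closed rounds then succeed w.h.p., and by Lemma 4(b) the leader obtains $J=j$ with probability $\Omega(1)$. This witness is good, and w.h.p. the check leaves $2^{E^*}|S|\in[2\eta n,\delta n/32]$ tokens, all of level $J$. Again all tests pass w.h.p. $\square$

### A.4 Proofs for Section 4

**Proof of Lemma 6.** The first residue is a sum of bounded independent variables with mean zero, so $|R|\le N^{0.6}$ w.h.p.

Suppose that $|R|\le N^\alpha$ before a repetition. Then $2^E|R|=O(N^{1-0.1\alpha})$. By Lemmas 4 and 5, w.h.p. there is no alarm and $\Sigma X=2^ER$, with entries in $\{0,\pm1\}$ held by workers. Given these entries, the new residue is $R-m\sum_vX_v\xi_v$, where the $\xi_v$ are independent Bernoulli variables with mean $2^{-E}/m$. It has mean zero and variance at most $mn2^{-E}=O(N^{1.1\alpha})$. By Bernstein's inequality, its absolute value exceeds $N^{0.6\alpha}$ with probability $\exp(-\Omega(N^{0.1\alpha}))$. $\square$

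**Proof of Lemma 7.** We work on $[t_0,t_J]$, which has length $O(L)$. Let $u_k$ be the fraction of clocks in steps $k$ and above, and let $y_k=u_k-u_{k+1}$. For $H\ge5$, Lemma 3 gives
$$\int y_k\le\tau_{k+1}-\tau_k+1,\qquad y_k\ge\tfrac14\ \text{ on }[\tau_k-1,\tau_k]\qquad(k\ge1), \tag{4}$$
$$\int_{t_0}^{\tau_{k+1}}u_{k+1}\le\ln2+o(1)\qquad(k\ge0). \tag{5}$$

For a squaring step $k$, let $\rho_k$ be the fraction of all clocks that are raw in this step, and let $\tilde z_k$ be the sum of their values divided by $\nu$. Let $\omega_k$ be the fraction that are cooked in this step and have value $0$. Up to terms $O(1/n)$, the drifts are
$$\begin{aligned}
\dot z_0&=-u_1z_0,\\
\dot z_k&=y_kz_{k-1}-u_{k+1}z_k&&\text{(rest steps)},\\
\dot{\tilde z}_k&=y_kz_{k-1}-(u_{k+1}+\rho_k)\tilde z_k&&\text{(squaring steps)},\\
\dot z_k&=\tilde z_k^{\,2}+(\omega_k-u_{k+1})z_k&&\text{(squaring steps)}.
\end{aligned} \tag{6}$$
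Indeed, whatever its value, a clock moves from step $k-1$ to step $k$ at rate $y_k$ and leaves step $k$ at rate $u_{k+1}$. A raw clock is cooked at rate $\rho_k-1/\nu$. A raw pair with values $\xi,\xi'$ adds $2\xi\xi'/\nu$ to $z_k$ at rate $1/\nu$, which sums to $\tilde z_k^{\,2}+O(1/n)$. Each cooked value is copied at rate $\omega_k$, and cancellations leave the sum unchanged.

All coefficients in (6) are real. The only positive contribution to the exponent in (T4) is $\omega_k\le y_k$, whose integral is at most $H+1$. So (T4) applies to every equation, with $G\le e^{H+1}$.

*(a) The argument.* At time $t_0$ only a fraction $O(\zeta)$ of the clocks have positive hour. Hence $z_0(t_0)=(U+\mathrm i2^ER)/\nu+O(\zeta)$, and all other sums are $O(\zeta)$. Let $\varepsilon_k$ be the largest distance of $z_k(t)$ from its ray. The distance to a ray is subadditive and scales under multiplication by nonnegative reals. So (T4) gives $\varepsilon_0=O(\zeta)$ and, for a rest step,
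$$\varepsilon_k\le(AwH+1)\varepsilon_{k-1}+O(\zeta).$$

For a squaring step, $\tilde z_k$ similarly stays within $\varepsilon'=(H+1)\varepsilon_{k-1}+O(\zeta)$ of the ray with angle $\theta_{k-1}$. Its nearest point $z^*$ on that ray satisfies $|z^*|\le|\tilde z_k|\le y_k$. Thus $|\tilde z_k^{\,2}-(z^*)^2|\le2y_k\varepsilon'$, and $(z^*)^2$ lies on the ray with angle $\theta_k$. By (T4) and (4),
$$\varepsilon_k\le2e^{H+1}(H+1)\varepsilon'+O(\zeta).$$

So $\varepsilon_k+\zeta$ grows by at most a constant factor $C_1=C_1(H)$ in a squaring step, and by a factor $O(w)$ in a rest step. For large $n$, a whole block contributes at most $(2C_1)^w$. Therefore $\varepsilon_k=O((2C_1)^F\zeta)$ for all $k$. Since $F\le2\beta L+w$, this is at most $n^{-1/40}$ for small $\beta$.

*(b) The modulus.* Project each equation in (6) onto the direction of its ray. By the estimates in (a), the projections differ from the moduli by $o(1/L)$, and the inflow terms have projections at least $-o(1/L)$. In lower bounds from (T4) we may therefore discard any part of the inflow, at a cost of $o(1)$ uniformly in $k$.

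We prove (b) by induction, with the stronger bound $1/10$ for squaring steps. For step $0$, (5) gives $|z_0|\ge U/(2\nu)-o(1)\ge\delta/10$ up to time $\tau_1$.

Let $k$ be a rest step, and let $c'$ be the bound for step $k-1$. By (4), the inflow during $[\tau_k-1,\tau_k]$ is at least $c'/4-o(1)$. By (5), a fraction at least $1/2-o(1)$ of it survives until $\tau_{k+1}$. This gives the bound $c'/10$. Rest steps come in groups of three after a squaring step, so their bounds are at least $10^{-4}$.

Now let $k$ be a squaring step. The loss rate of $\tilde z_k$ is at most one, so $|\tilde z_k|\ge c_0/(4e^2)-o(1)\ge c_0/30$ on $[\tau_k,\tau_k+1]$. With (5), this gives
$$|z_k(\tau_k+1)|\ge c_0^2/2000 .$$
Put $I=[\tau_k+1,\tau_{k+1}-1]$. If $|z_k|\ge1/4$ somewhere in $I$, then (5) gives $|z_k|\ge1/8-o(1)$ from then until $\tau_{k+1}$, as required.

Suppose that $|z_k|<1/4$ throughout $I$. Let $P_\xi$ be the fraction of clocks that are cooked in step $k$ with value $\xi\neq0$, and let $P=\sum_\xi P_\xi$. Cancellations increase $\omega_k$ at rate
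$$2(P_1P_{-1}+P_{\mathrm i}P_{-\mathrm i})=\frac{(P_1+P_{-1})^2+(P_{\mathrm i}+P_{-\mathrm i})^2-|z_k|^2}{2}\ge\frac{P^2}4-\frac1{32}.$$
Copying and departures decrease it at rate $(P+u_{k+1})\omega_k\le\omega_k$. Using $P^2\ge1-2(1-P)$ and $1-P=\omega_k+\rho_k+(1-y_k)$, we obtain
$$\dot\omega_k\ge\tfrac7{32}-\tfrac32\omega_k-\tfrac12\rho_k-\tfrac12(1-y_k). \tag{7}$$

Lemma 3 gives $\int_I(1-y_k)\le1$. The fraction of clocks that have ever been cooked in step $k$ has drift $\rho_k^2+O(1/n)$ and never exceeds one. So $\int\rho_k^2\le1+o(1)$ by (T3), and $\int_I\rho_k\le\sqrt H$ by Cauchy–Schwarz. Integrating (7), with $0\le\omega_k\le1$, yields
$$\tfrac32\int_I\omega_k\ge\tfrac7{32}(H-2)-\tfrac12\sqrt H-2 .$$
For large $H$ this gives $\int_I\omega_k\ge H/10$. The last equation of (6), together with (5), now implies
$$|z_k(\tau_{k+1}-1)|\ge\frac{c_0^2}{4000}\,e^{H/10}-o(1).$$
As $c_0$ does not depend on $H$, the right side exceeds one for large $H$. This is a contradiction. $\square$

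**Proof of Lemma 8.** Put $\Delta=AwH=\Theta(\log L)$, and take $A$ so large that $e^{-\gamma\Delta/8}\le L^{-10}$. Fix a block $b$ with sample step $k$, and put $\tau=\tau_k$. By Lemma 3, during $[\tau+\frac14\Delta,\tau+\frac{11}4\Delta]$ only a fraction $O(L^{-10})$ of the clocks lie outside the three rest steps of this block. From $\tau+\frac54\Delta$ on, we also have $y_k=O(L^{-10})$.

*The meters.* Let $\mu$ be the mean of the real meters plus $\mathrm i$ times the mean of the imaginary meters. Averaging preserves $\mu$, so on the interval above
$$\dot\mu=z_k-y_k\mu+O(L^{-10}).$$
Apply (T4) from $\tau+\frac14\Delta$ to $\tau+\frac54\Delta$. The initial value is damped by a factor at most $e^{-\Delta/2}$. By Lemma 7(a), the final value $\mu^*$ is within $O(L^{-4})$ of the ray with angle $\theta_k=B^b\theta$. The integral of $y_k$ after $\tau_{k+1}-1$ is at most $2$, so Lemma 7(b) gives $|\mu^*|\ge c_0e^{-2}-o(1)$. Since $|z_k|\le y_k$, the mean then stays within $O(L^{-4})$ of $\mu^*$ until $\tau+\frac{11}4\Delta$.

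Let $V$ be the empirical variance of the $n'\ge\gamma n$ meters of one role. Averaging $x$ and $x'$ reduces their sum of squares by at least $((x-x')^2-L^{-2})/2$. So, on $[\tau+\frac54\Delta,\tau+\frac{11}4\Delta]$,
$$\dot V\le-\frac{n'}{2\nu}\Big(V-\frac1{2L^2}\Big)+O(L^{-10}).$$
By (T4), $V\le L^{-2}$ throughout $I_b=[\tau+\frac32\Delta,\tau+\frac{11}4\Delta]$. By Chebyshev's inequality, at every time in $I_b$ only a fraction $O(L^{-4/3})$ of these meters differ from their mean by more than $L^{-1/3}$.

*The workers.* Let $f$ be the fraction of workers that have no pile and do not hold the block number $b$. On $[\tau+\frac14\Delta,\tau+\frac{11}4\Delta]$ we have $\dot f\le-f+O(L^{-10})$. Hence $f=O(L^{-4})$ on $I_b$. Only $O(L)$ workers receive piles, since w.h.p. the leader has $O(L)$ interactions in the run.

*The leader.* We show by induction that it performs actions 1–4 for block $b$ within $[\tau+\frac74\Delta,\tau+\frac{11}4\Delta]\subset I_b$. Assume this for block $b-1$, or let $b=1$.

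A clock that triggers action 1 is either in a block numbered at most $b-2$, or in step $k+2$ or later. While the leader is waiting, and until $\tau+\frac74\Delta$, such clocks form a fraction $O(L^{-10})$. So a premature trigger has probability $O(L^{-9})$. During $[\tau+\frac94\Delta,\tau+\frac{11}4\Delta]$, the partner that the leader needs next arrives at rate at least $\gamma/2$. It needs at most $w+3$ partners. For large $A$, a Poisson tail bound shows that it finishes in time except with probability $O(L^{-4})$.

Each meter it reads is uniform within its role, and each worker it selects is uniform among those without a pile. A union bound over the at most $L$ blocks shows that, with probability $1-O(L^{-1/3})$, all actions are on time, all selected workers hold the right block number, and all readings are within $O(L^{-1/3})$ of the corresponding $\mu^*$.

After block $Q$, only a clock in an earlier block can trigger the leader again. The run lasts $O(L)$ time, so this has probability $O(L^{-9})$.

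*The digits.* Put $\psi_b=B^b\theta/(2\pi)$. Since $|\mu^*|=\Omega(1)$ and $L^{-1/3}=o(1/B)$, there are integers $q_b$ with
$$|\psi_b-q_b-\phi_b|\le\frac1{8B}\qquad(0\le b\le Q).$$
By (1) we may take $q_0=0$. From $\psi_b=B\psi_{b-1}$ we get
$$\big|(q_b-Bq_{b-1})-(B\phi_{b-1}-\phi_b)\big|\le\tfrac18+\tfrac1{8B}<\tfrac12 ,$$
so $d_b=q_b-Bq_{b-1}$. The signed sum of the piles is therefore $\sum_bd_bB^{Q-b}=q_Q$. By (1),
$$|q_Q-R/m|\le\tfrac12+\tfrac1{8B}+o(1)<1 .$$
The total size of the piles is at most $2B^Q=2^{F+1}=o(n)$. $\square$

**Proof of Theorem 2.** The bounds on stages and states follow from the construction.

If the check raises no alarm, Lemma 5 gives $2^{L+1}|R-r|\le n\le2^L$. Hence $R=r$ and $\sum_va_v\equiv r\pmod m$. This proves (W1) and the second part of (W3).

For a good witness the checked sum is zero. So Lemma 4(a) applies to every round, which proves (W2).

By Lemmas 2, 4, 6 and 8, with probability $1-o(1)$ the proposal raises no alarm and ends with $|R|<m$. The guess is then correct with probability $1/(2m-1)$. With (W2), this proves the first part of (W3). $\square$

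### A.5 Proof for Section 5

We first recall the back-up [4], which is a product of one protocol for each atom. Every agent starts *active*, with value $a_v$. When a meeting involves an active agent, the initiator becomes active and the responder inactive.

* For a congruence, the initiator takes the sum of the two values modulo $m$, and the responder takes $0$.
* For a threshold, the initiator takes the sum truncated to $[-M',M']$, where $M'>|c|$ and $M'\ge\max|a_v|$. The responder takes the rest.

Both agents then evaluate the atom on the initiator's value.

After at most $n-1$ mergers, one agent is active. From then on, the total absolute value held by inactive agents never increases, and it decreases $O(n)$ times. When no decrease is possible, either all inactive values are zero, or the active value is $\pm M'$ and no value has the opposite sign. The active value is then fixed and gives the right answer, and at most $n$ outputs remain to be corrected. At each point some pair can make the next of these $O(n)$ changes. So the back-up stabilizes in $O(n^2)$ expected time from every reachable configuration.

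**Proof of Theorem 3.** *States.* There are constantly many roles, stages, flags, announcements and register values. In each stage each role uses $O(L)$ further values. The total is $O(L)$.

*Correctness.* Call a configuration *certified* if all agents are done, none has a fail flag, all announcements agree, and there is at most one leader. Only a leader can start the final run, so there is exactly one. Every agent went through every stage of every final check without an alarm. By (W1) the output is correct. No rule can set a fail flag any more, so the configuration is stable.

*Recovery.* Once a fail flag is set, it spreads to everybody, and the protocol stabilizes with the back-up in $O(n^2)$ expected time.

From any reachable configuration, within $O(2^{5L})=O(n^5)$ expected time a given watchdog sets its fail flag or is done. In the latter case, every other agent is done after $O(1)$ meetings with it, which takes $O(n\log n)$ expected time in total. The configuration is then certified, or contains a fail flag, or contains a pair that will set one within $O(n)$ expected time. Thus the expected remaining stabilization time is always $O(n^5)$. In particular, the protocol stabilizes with probability $1$.

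*One attempt.* There are between $\gamma n$ and $n$ candidates, and $1/(3n)\le2^{-L}\le1/n$. So exactly one leader is chosen with probability $\Omega(1)$.

With no leader, the attempt cannot start the final run. With two or more, Lemma 2 shows that w.h.p. at least $\min\{2\lfloor\delta N\rfloor,\gamma n/2\}\ge1.9\delta n$ workers hold piles, and an alarm is raised. With one leader, at most $\delta N\le1.5\delta n$ workers hold piles, and the test passes w.h.p.

There are constantly many atoms. By (W3), each attempt therefore starts the final run with conditional probability at least a constant $p>0$. W.h.p. it does not start it unless there is one leader and all witnesses are good. The first stage of the final run spreads by epidemic before the idle stage ends, so the proof of Lemma 1(b) covers it as well. By (W2), w.h.p. all agents are done $O(\log n)$ time later, without an alarm.

*Total time.* Put $k_0=\lceil(10/p)\ln n\rceil$. Choose $t^*=O(\log^2n)$ to allow for the set-up, $k_0$ attempts and the final run, with the durations in Lemma 1.

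Let $\mathcal B_1$ be the event that one of the w.h.p. statements used for these stages fails, or that none of the $k_0$ attempts starts the final run. Then $\Pr(\mathcal B_1)=O(n^{-9})$. Let $\mathcal B_2$ be the event that a watchdog sets its fail flag by the third rule before $t^*$. Then $\Pr(\mathcal B_2)=O(nt^*2^{-5L})=O(n^{-3})$.

Outside $\mathcal B_1\cup\mathcal B_2$, the configuration is certified by time $t^*$. This proves the tail bound. In these executions the number of attempts has a geometric tail, so they contribute $O(\log n)$ to the expected time. For the other executions, apply the recovery bounds at time $t^*$. The expected stabilization time is at most
$$O(\log n)+O(n^{-9})\big(t^*+O(n^5)\big)+O(n^{-3})\big(t^*+O(n^2)\big)=O(\log n).\qquad\square$$
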